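\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Convergence of Stochastic Gradient Langevin Dynamics\\ for Deep Networks of Width Quadratic in Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lazy training guarantees for deep fully connected networks with a fixed smooth activation require a width exponential in the depth $L$, unless the initial weights make every layer a contraction. We prove that width $\tilde O(L^2)$ suffices for analytic activations and Gaussian initializations with a stable positive variance, both on the edge of chaos and in the chaotic phase. At this width, stochastic gradient Langevin dynamics (SGLD) and stochastic gradient descent (SGD) converge exponentially to zero training loss, with all layers trained and no output scaling. On the edge of chaos the exponent $2$ is sharp for the standard criterion of laziness: at width $m\le L^3$, the Jacobian initially changes $\Theta(L/\sqrt m)$ times as fast as a residual of order one. The proof bounds the Hessian on a whole ball of parameters by analyzing one forward pass with complex Gaussian weights.
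\end{abstract}

\section{Introduction}
SGD trains deep networks at widths far below those covered by its convergence theory. \citet{oberweis} recently analyzed SGLD, the diffusion model of SGD, in the lazy training regime of \citet{chizat}. They enforce laziness through a large output scaling factor $\alpha$. Their application to deep networks rests on perturbation bounds of \citet{du}, whose constants are exponential in the depth. This leaves open how wide an ordinary, unscaled deep network has to be for the theory to apply.

We answer this question with $\alpha=1$. Our contributions are the following.
\begin{itemize}
\item \textbf{Convergence at quadratic width.} For $n$ samples, SGLD and SGD converge exponentially to zero loss once $m\gtrsim (n/\lambda)^2L^2+(n/\lambda)^4L$, up to logarithms and at fixed confidence (Theorem~\ref{th:main}). Here $\lambda$ is the least eigenvalue of the normalized neural tangent kernel (NTK). For distinct inputs and large depth, $\lambda$ is bounded below by a constant that does not depend on the data (Corollary~\ref{cor:sep}).
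\item \textbf{A Hessian bound on the whole lazy ball.} Relative to the size of the kernel, the Hessian of the network is small at every point that training has to visit (Theorem~\ref{th:hess}). This statement does not depend on the training algorithm.
\item \textbf{Sharpness on the edge of chaos.} The Hessian bound is attained in the direction of the gradient (Theorem~\ref{th:sharp}). Thus the laziness criterion of \citet{chizat} is governed there by $L^2/m$ and not by $L/m$.
\end{itemize}

The exponential factor in earlier work comes from multiplying the operator norms of the layers. At a random point this loss is avoidable, because the layers are independent. Training destroys that independence. We recover it by writing the Hessian at an arbitrary point of the ball as an average over complex Gaussian perturbations. A change of measure then moves the center of the perturbation back to the initialization.

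\subsection{Related Work}
\textbf{Width as a function of depth.} For smooth activations, the width in \citet{du} and the Hessian bound in \citet{liu20} are exponential in $L$. \citet{banerjee} obtain a polynomial Hessian bound when the initial variance is small enough to make each layer nonexpansive, which places the network in the ordered phase. For ReLU, the bounds of \citet{allen} and \citet{zou} scale as $L^{12}$. For linear networks, a width nearly linear in $L$ is sufficient \citep{duhu} and necessary \citep{hu}. Appendix~\ref{app:comp} summarizes these results.

\textbf{Deep networks at initialization.} The ordered and chaotic phases and the edge between them were identified by \citet{poole} and \citet{schoenholz}; see also \citet{hayou}. The ratio $L/m$ governs the fluctuations of the ReLU tangent kernel \citep{hanin}. The good conditioning of infinite-width kernels at large depth was studied by \citet{xiao} and \citet{agarwal}. We quantify it through the branching process representation of \citet{liang}.

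\textbf{Stochastic dynamics and change of measure.} \citet{lugosi} and \citet{oberweis} study the diffusion considered here. Our stochastic argument adapts the aiming condition of \citet{liu23}. Obtaining uniform bounds from Gaussian shifts is a PAC-Bayesian idea \citep{catoni}, and its combination with the mean value property is modeled on the pointwise bound in Fock space \citep{bargmann}. \citet{tsipory} use a different change of measure to treat Langevin dynamics with isotropic noise and weight decay at constant depth.

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm of a linear or bilinear map, and $\|\cdot\|_k$ for the $L^k$ norm. The letter $G$ denotes a standard Gaussian variable or vector. Products of vectors without a dot are entrywise, and a vector in $\R^{m+1}$ loses its last entry when multiplied by one in $\R^m$. Constants $c,C>0$, including those in $O(\cdot)$, depend only on the activation $\sigma$ and bias scale $\beta$ introduced below.

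We fix $\delta\in(0,1/2)$ and put $\Lambda=\log(mnL/\delta)$. An event holds \emph{w.h.p.} if it fails with probability at most $e^{-10\Lambda}$. We intersect $O(n^2L)$ such events and always have $m\ge C$, so their total failure probability is below $\delta/2$.

We use Bernstein's inequality in the following form. Suppose that, given the past, $e$ is the centered average of $m$ independent variables, each dominated by $C(1+|G|^2)$ with $G$ of fixed dimension. Then $\bE\exp(te)\le\exp(Ct^2/m)$ for $|t|\le cm$. Hence $k$ successive deviations of this kind satisfy
\begin{equation}\label{eq:bern}
\bP(|e_1+\dots+e_k|>v)\le2\exp(-cmv^2/k),\qquad 0<v\le1.
\end{equation}

\section{Problem Setup and Stochastic Gradient Langevin Dynamics}
\subsection{Problem Setting}
The network has $L\ge2$ hidden layers of width $m$, an activation $\sigma$ and a bias scale $\beta\ge0$. For a unit vector $x\in\R^d$, it computes
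\[
u^0=x,\qquad z^l=W^lu^{l-1},\qquad u^l=\Big(\frac{\sigma(z^l)}{\sqrt m},\ \beta\Big)\in\R^{m+1},\qquad f(x;\omega)=z^{L+1}\in\R .
\]
The parameter is $\omega=(W^1,\dots,W^{L+1})\in\R^p$. Its initial value $\omega_0$ has independent $\mathcal N(0,1)$ entries. The backpropagated vectors $\psi^l=\partial f/\partial z^l$ and $b^l=\partial f/\partial u^l$ satisfy
\begin{equation}\label{eq:back}
\psi^{L+1}=1,\qquad b^l=(W^{l+1})^T\psi^{l+1},\qquad \psi^l=\frac{\sigma'(z^l)\,b^l}{\sqrt m},\qquad \frac{\partial f}{\partial W^l}=\psi^l(u^{l-1})^T .
\end{equation}
Given data $(x_i,y_i)_{i\le n}$, write $f_i=f(x_i;\cdot)$ and $r_i=f_i-y_i$. The risk is $R=|r|^2/(2n)$, and the NTK at initialization is $K_{ij}=\nabla f_i(\omega_0)\cdot\nabla f_j(\omega_0)$.

\subsection{Training as Stochastic Langevin Dynamics}
SGD with step size $\eta$ is the recursion
\begin{equation}\label{eq:sgd}
\omega_{t+\eta}=\omega_t-\eta\,(r_i\nabla f_i)(\omega_t),\qquad t=0,\eta,2\eta,\dots,
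\end{equation}
with a fresh uniform index $i$ at each step. SGLD is its It\^o model \citep{li},
\begin{equation}\label{eq:sde}
d\omega_t=-\nabla R(\omega_t)\,dt+\sqrt{\frac\eta n}\sum_{i=1}^n(r_i\nabla f_i-\nabla R)(\omega_t)\,dB^i_t ,
\end{equation}
where the $B^i$ are independent Brownian motions. The diffusion matrix is $\eta$ times the covariance of the stochastic gradient, so this is the dynamics of \citet{oberweis} with $\alpha=1$.

\section{Convergence of Stochastic Gradient Langevin Dynamics at Quadratic Width}
Define $V(Q)=\beta^2+\bE\,\sigma(\sqrt Q\,G)^2$ and $\chi(Q)=\bE\,\sigma'(\sqrt Q\,G)^2$.

\begin{assumption}\label{as:act}
The activation $\sigma:\R\to\R$ is not affine. It extends holomorphically to a strip $|\Im z|<3\Delta$ on which $\sigma'$ is bounded.
\end{assumption}
Examples are tanh, erf, sine, softplus, SiLU and GELU. By Cauchy's estimates, all higher derivatives are bounded on $|\Im z|\le2\Delta$.

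\begin{assumption}\label{as:init}
We have $V(1)=1$, $|V'(1)|<1$ and $\chi:=\chi(1)\ge1$.
\end{assumption}
The first two conditions say that the preactivation variance sits at a stable positive fixed point. Its value $1$ is a normalization. Indeed, an activation $\varphi$ with weight scale $\sigma_w$, bias scale $\sigma_b$ and fixed point $q_*>0$ corresponds to $\sigma(z)=\sigma_w\varphi(\sqrt{q_*}z)/\sqrt{q_*}$ and $\beta=\sigma_b/\sqrt{q_*}$. The case $\chi=1$ is the \emph{edge of chaos}, and $\chi>1$ is the chaotic phase.

For tanh, stability is automatic, since $0<V'(1)=\bE\,G\sigma(G)\sigma'(G)<\bE\,\sigma(G)^2\le1$. The deep tanh network of \citet{oberweis}, taken from \citet{du}, has $\beta=0$ and $\sigma=\tanh/\|\tanh(G)\|_2$. The Gaussian Poincar\'e inequality gives $\chi>1$ for it, so it is covered.

\begin{assumption}\label{as:data}
We have $|x_i|=1$ and $|y_i|\le1$. For some $\phi\in(0,1]$, we have $0\le x_i\cdot x_j\le1-\phi$ whenever $i\ne j$.
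\end{assumption}
Any distinct unit inputs satisfy this after the substitution $x\mapsto(x,1)/\sqrt2$, which amounts to a first-layer bias.

All three assumptions are in force from now on. We set
\[
S_l=1+\chi+\dots+\chi^l,\qquad S=S_L,\qquad \mu=\min\Big\{\frac m{L^2},\sqrt{\frac mL}\Big\},\qquad q=c_0L\mu ,
\]
where $c_0$ is a small constant fixed in Lemma~\ref{lem:jet}. The number $S$ is the infinite-width value of $K_{ii}$. It equals $L+1$ on the edge of chaos.

We first extend the network to complex weights. Let $\varrho:\R\to[-2\Delta,2\Delta]$ be smooth and odd, equal to the identity on $[-\Delta,\Delta]$, and constant near $\pm\infty$. Put
\[
\tilde\sigma(X+iy)=\sigma(X+i\varrho(y)).
\]
As a map of $\R^2$, this function has bounded derivatives of every positive order. It commutes with conjugation and equals $\sigma$ on $|\Im z|\le\Delta$. For $\omega\in\bC^p$ we use the activation $\tilde\sigma$, and $D$ denotes the real derivative. Let $\zeta\in\bC^p$ be independent of $\omega_0$, with independent standard Gaussian real and imaginary parts.

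\begin{lemma}[Derivatives at a complex Gaussian point]\label{lem:jet}
Fix a unit input. Suppose that $q\ge\Lambda$ and $0<s^2\le c/(LS)$, and let $\tilde\omega$ be either $\omega_0+s\zeta$ or $\omega_0$. With probability at least $1-e^{-8q}$, the following bounds hold at $\tilde\omega$:
\begin{equation}\label{eq:good}
\max_{l,j}\|Dz^l_j\|\le C\sqrt S,\qquad \max_l\|Du^l\|\le C\sqrt{S/q},\qquad \|D^2f\|\le\frac{C\sqrt S}{s\sqrt q}.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:jet}]
We propagate the imaginary part and the derivatives in two random directions as a single small vector. We show that its variance grows as the linearized recursion predicts.

\emph{Step 1: the recursion.} Let $\xi,\xi'$ be independent copies of $\zeta$. For a neuron $z=z^l_j$, put $X=\Re z$ and
\[
g=(y,t,t',w)=\big(\Im z,\ Dz[s\xi],\ Dz[s\xi'],\ D^2z[s\xi,s\xi']\big)\in\R\times\bC^3=\R^7 .
\]
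The same quantities formed from $u^l_j$, $j\le m$, equal $m^{-1/2}(\Psi_0,\Psi)$, where
\[
\Psi_0=\Re\tilde\sigma(z),\qquad \Psi=\big(\Im\tilde\sigma(z),\ D\tilde\sigma(z)t,\ D\tilde\sigma(z)t',\ D\tilde\sigma(z)w+D^2\tilde\sigma(z)[t,t']\big).
\]
Taylor expansion in $y$ gives a homogeneous quadratic map $B_X$, with coefficients bounded in $X$, such that for all $(X,g)$
\begin{equation}\label{eq:taylor}
\begin{gathered}
|\Psi_0-\sigma(X)|\le C\min\{|g|,|g|^2\},\qquad |\Psi-\sigma'(X)g|\le C|g|^2,\\
|\Psi-\sigma'(X)g-B_X(g)|\le C|g|^3 .
\end{gathered}
\end{equation}

Given the first $l$ layers of $(\omega_0,\zeta,\xi,\xi')$, the vectors $(X,g)$ of layer $l+1$ are i.i.d.\ centered Gaussian. Let $Q_l$, $v_l$ and $A_l$ be the conditional means of $X^2$, $Xg$ and $|g|^2$. By the product rule, $(X,g)$ is a sum of two independent terms. The first is a row of the real matrix $W_0^{l+1}$ applied to the corresponding quantities of $u^l$. The second is $s$ times a linear function of the rows of $\zeta,\xi,\xi'$. Writing $\langle\cdot\rangle$ for the average over layer $l$, we obtain $A_l\ge\langle|\Psi|^2\rangle$ and
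\begin{equation}\label{eq:lin}
(Q_l,v_l,A_l)=\big(\beta^2+\langle\Psi_0^2\rangle,\ \langle\Psi_0\Psi\rangle,\ \langle|\Psi|^2\rangle\big)+O\big(s^2\langle1+\Psi_0^2+|\Psi|^2\rangle\big).
\end{equation}
Initially, $(Q_0,v_0,A_0)=(1,0,0)+O(s^2)$.

\emph{Step 2: conditional means.} Choose $\gamma_0\le1/2$ and $\theta<1$ with $|V'(Q)|\le\theta$ for $|Q-1|\le\gamma_0$. Suppose that $(X,g)$ has moments $(Q,v,A)$ with $|Q-1|\le\gamma_0$ and $A\le1$. Write $g=vX/Q+g^\perp$, where $g^\perp$ is independent of $X$. Then
\begin{equation}\label{eq:gauss}
\bE\,\sigma(X)\sigma'(X)g=V'(Q)v,\qquad \bE\,\sigma'(X)^2|g|^2\le\chi(Q)A+C|v|^2 .
\end{equation}
The cubic expression $\bE\,\sigma'(X)\,g\cdot B_X(g)$ vanishes by symmetry when $g$ is replaced by $g^\perp$. It is therefore $O(|v|A)$. With $\Psi^\flat=\Psi\mathbf 1_{\{|g|\le1\}}$, the bounds \eqref{eq:taylor} now give
\begin{equation}\label{eq:means}
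\begin{gathered}
\beta^2+\bE\Psi_0^2=V(Q)+O(A),\qquad \bE\Psi_0\Psi^\flat=V'(Q)v+O(A),\\
\bE|\Psi^\flat|^2\le\bE|\Psi|^2\le\chi(Q)A+C(|v|^2+A^2).
\end{gathered}
\end{equation}

\emph{Step 3: fluctuations.} Put $a_l=Ms^2S_l$. We will choose $M$ large and then $\gamma$ small. The constants $C$ in Steps 3 and 4 depend on neither. The constant in the hypothesis on $s$ is chosen so that $(L+1)a_L\le\gamma$. Let $\nu$ be the first $l$ with $|Q_l-1|>\gamma_0$ or $A_l>a_l$.

Write the $j$th vector $(X,g)$ of layer $l+1$ as the square root of its covariance applied to a standard Gaussian $G_{lj}\in\R^8$. The $G_{lj}$ may be taken independent, and $|g|\le\sqrt{A_l}|G_{lj}|$. For $l<\min\{\nu,L\}$, each of
\[
\Psi_0^2,\qquad \Psi_0\Psi^\flat/\sqrt{a_l},\qquad |\Psi^\flat|^2/A_l
\]
is dominated by $C(1+|G_{lj}|^2)$. Let $e_l=(e_l^1,e_l^2,e_l^3)$ be their centered averages over layer $l+1$, and put $e_l=0$ for $l\ge\nu$. Define
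\[
\Theta_l=a_l\Big(1+\frac1m\sum_j|G_{lj}|^4\Big).
\]
Consider the event
\begin{equation}\label{eq:event}
\Big|\sum_{l\in I}e_l\Big|\le\gamma\ \text{ for every interval }I,\qquad \sum_l|e_l|^2\le\gamma,\qquad \sum_l\Theta_l\le C\gamma .
\end{equation}
By \eqref{eq:bern}, the first condition fails with probability at most $CL^2\exp(-c\gamma^2m/L)$. Also by \eqref{eq:bern}, the conditional mean of $\exp(cm\min\{|e_l|^2,1\})$ is at most $2$. The second condition therefore costs a further $2^L\exp(-c\gamma m)$.

For the third, $(m^{-1}\sum_{l,j}a_l|G_{lj}|^4)^{1/4}$ has mean at most $C\gamma^{1/4}$ and Lipschitz constant at most $(\gamma/(mL))^{1/4}$. Gaussian concentration bounds the failure probability by $\exp(-c\sqrt{mL})$. For $c_0$ small, \eqref{eq:event} thus fails with probability at most $e^{-11q}$.

\emph{Step 4: the process does not stop.} Assume \eqref{eq:event}. On $\{|g|>1\}$ we have $|\Psi|^2\le C|g|^4$ and $|\Psi_0\Psi|\le C(1+|X|)|g|^3$. Hence replacing $\Psi^\flat$ by $\Psi$ changes the last two averages in \eqref{eq:lin} by at most $C\sqrt{a_l}\Theta_l$ and $Ca_l\Theta_l$, respectively. Put $k_l=|v_l|/\sqrt{a_l}$. For $l<\min\{\nu,L\}$, equations \eqref{eq:lin} and \eqref{eq:means} give
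\begin{align*}
Q_{l+1}&=V(Q_l)+e^1_l+O(a_l),\\
k_{l+1}&\le\theta k_l+|e_l|+C\sqrt{\Theta_l},\\
A_{l+1}&\le(\chi(Q_l)+e^3_l)A_l+Ca_l(k_l^2+\Theta_l)+Cs^2 .
\end{align*}
The first two recursions are contractions. Up to and including $\min\{\nu,L\}$, they yield $|Q_l-1|\le C\gamma<\gamma_0$. By Young's convolution inequality, they also yield $\sum_l((Q_l-1)^2+k_l^2)\le C\gamma$.

Next, linearize $V$ at $1$ and sum the first recursion over an interval $I$ below $\nu$. Since $V'(1)\ne1$, this gives $|\sum_{l\in I}(Q_l-1)|\le C\gamma$. Linearizing $\chi(Q_l)$, we conclude that
\[
\prod_{l\in I}(\chi(Q_l)+e^3_l)\le e^{C\gamma}\chi^{|I|}\le2\chi^{|I|}.
\]
Unroll the third recursion and use $\chi^{l-j}a_j\le a_{l+1}$ for $j\le l$. The result is
\[
A_{l+1}\le Cs^2S_{l+1}+C\gamma a_{l+1}\le a_{l+1}
\]
for $M$ large and $\gamma$ small. So $\nu>L$, and $A_l\le Ms^2S$ for all $l\le L$.

\emph{Step 5: operator norms.} By Step 4, Gaussian tails and a union bound, with probability at least $1-e^{-10q}$ we have, for all $l$ and $j$,
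\[
|Dz^l_j[\xi]|\le C\sqrt{qS},\qquad |Du^l[\xi]|\le C\sqrt S,\qquad s|D^2f[\xi,\xi']|\le C\sqrt{qS}.
\]
Every fixed linear map $T$ satisfies $\bP(|T\xi|\ge\sqrt q\|T\|)\ge\bP(|G|\ge\sqrt q)\ge e^{-q}$. Applying this twice, every bilinear map satisfies $\bP(|T[\xi,\xi']|\ge q\|T\|)\ge e^{-2q}$. So whenever \eqref{eq:good} fails at $\tilde\omega$, the last display fails with conditional probability at least $e^{-2q}$. The lemma follows.
\end{proof}

The failure probability in Lemma~\ref{lem:jet} is small enough to survive any shift of length $s\sqrt q$. Analyticity then allows us to remove the noise.

\begin{theorem}[Hessian bound on the lazy ball]\label{th:hess}
Fix a unit input and suppose that $\mu\ge C\Lambda^2$. Then w.h.p.
\[
\|\nabla^2f(\omega)\|\le CS\sqrt{\Lambda/\mu}\qquad\text{for every }\omega\in\R^p\text{ with }|\omega-\omega_0|\le c\sqrt{\mu/(S\Lambda)} .
\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:hess}]
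The output depends on $W^1$ only through the orthogonal projection $W^1x$. We may therefore take $d=1$, so that $p\le CLm^2$. Let $s=c_1/\sqrt{SL\Lambda}$ with $c_1$ small, and let $\mathcal G\subset\bC^p$ be the set on which \eqref{eq:good} holds. By Lemma~\ref{lem:jet} and Markov's inequality, with probability at least $1-2e^{-q}$,
\[
\bP_\zeta(\omega_0+s\zeta\notin\mathcal G)\le e^{-7q}\qquad\text{and}\qquad|\omega_0|\le2\sqrt p .
\]
Fix such an $\omega_0$ and \emph{any} real $\omega$ with $|\omega-\omega_0|\le s\sqrt q$. From here on only $\zeta$ is random.

\emph{Step 1: shifting the center.} The density of $\omega+s\zeta$ relative to $\omega_0+s\zeta$ has second moment $\exp(|\omega-\omega_0|^2/s^2)\le e^q$. By Cauchy--Schwarz,
\[
\bP(\omega+s\zeta\notin\mathcal G)\le e^{-3q}.
\]
At every $\tilde\omega\in\bC^p$, the chain rule bounds $\|Dz^l_j\|$ and $\|D^2f\|$ by $(C(1+|\tilde\omega|))^{2L+2}$. Let $k$ be the least even integer above $10\Lambda$. At $\tilde\omega=\omega+s\zeta$, this crude bound has $L^{4k}$ norm at most $e^{CL\Lambda}$. Since $q\ge CL\Lambda^2$ with $C$ large, H\"older's inequality gives
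\begin{equation}\label{eq:mom}
\big\|\,\|Dz^l_j(\omega+s\zeta)\|\,\big\|_{2k}\le C\sqrt S+e^{CL\Lambda-3q/(4k)}\le C\sqrt S,\qquad
\bE\|D^2f(\omega+s\zeta)\|\le\frac{C\sqrt S}{s\sqrt q}.
\end{equation}

\emph{Step 2: staying in the strip.} Let $Y(\zeta)=\Im z^l_j(\omega+s\zeta)$. Since $\omega$ is real, $Y(\bar\zeta)=-Y(\zeta)$, and so $\bE Y=0$. The Gaussian inequality of \citet{pisier} states that $\|Y-\bE Y\|_k\le C\sqrt k\,\||\nabla Y|\|_k$. By \eqref{eq:mom}, both $\|Y\|_k$ and $\||\nabla Y|\|_{2k}$ are at most $b:=Cs\sqrt{kS}$. We have $eb<\Delta$ if $c_1$ is small.

Put $Y_\vartheta=Y(e^{i\vartheta}\zeta)$. Each $e^{i\vartheta}\zeta$ has the law of $\zeta$, and $|\partial_\vartheta Y_\vartheta|\le|\nabla Y(e^{i\vartheta}\zeta)|\,|\zeta|$. Consequently,
\[
\bE\max_\vartheta Y_\vartheta^k\le\bE\int_0^{2\pi}\Big(\frac{Y_\vartheta^k}{2\pi}+k|Y_\vartheta|^{k-1}|\partial_\vartheta Y_\vartheta|\Big)d\vartheta\le Ck\sqrt{p+k}\;b^k .
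\]
Thus $\max_\vartheta|Y_\vartheta|\ge\Delta$ has probability at most $Ck\sqrt{p+k}\,e^{-k}\le1/(4mL)$. With probability at least $3/4$, we therefore have
\begin{equation}\label{eq:strip}
|\Im z^l_j(\omega+ws\zeta)|<\Delta\qquad\text{for all }l\le L,\ j\le m\text{ and }|w|=1 .
\end{equation}

\emph{Step 3: removing the noise.} Assume \eqref{eq:strip}. The function $w\mapsto z^1(\omega+ws\zeta)$ is affine. Suppose that $z^l$ is holomorphic in $w$ near the closed unit disc. The maximum principle for $\Im z^l_j$ extends \eqref{eq:strip} to the whole disc. There $\tilde\sigma(z^l)=\sigma(z^l)$, so $z^{l+1}$ is holomorphic too.

By induction, all hidden preactivations lie in the open strip throughout the disc. So $f$ is holomorphic in a neighborhood of this disc in $\bC^p$, and the mean value property gives
\[
\|\nabla^2f(\omega)\|\le\frac1{2\pi}\int_0^{2\pi}\|D^2f(\omega+e^{i\vartheta}s\zeta)\|\,d\vartheta .
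\]
By \eqref{eq:mom} and Markov's inequality, the right side is at most $C\sqrt S/(s\sqrt q)$ with probability at least $1/2$. Some $\zeta$ satisfies both this bound and \eqref{eq:strip}, and the left side does not depend on $\zeta$. It remains to substitute $s\sqrt q=c\sqrt{\mu/(S\Lambda)}$.
\end{proof}

We next need the kernel at initialization. For standard Gaussians $G,G'$ with correlation $t$, let $F(t)=\beta^2+\bE\,\sigma(G)\sigma(G')$, and let $F_l$ be the $l$th iterate of $F$. The infinite-width NTK \citep{jacot} and its normalized least eigenvalue are
\[
K^\infty_{ij}=\sum_{l=0}^LF_l(x_i\cdot x_j)\prod_{k=l}^{L-1}F'(F_k(x_i\cdot x_j)),\qquad \lambda=\frac{\lambda_{\min}(K^\infty)}S .
\]

\begin{lemma}[The kernel at initialization]\label{lem:ntk}
\emph{(a)} If $m\ge C\Lambda(L^2+\phi^{-2})$, then on an intersection of $O(n^2L)$ events that hold w.h.p.,
\[
\max_{i,j}|K_{ij}-K^\infty_{ij}|\le CSL\sqrt{\Lambda/m},\qquad\max_i|f_i(\omega_0)|\le C\sqrt\Lambda .
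\]
\emph{(b)} We have $0<\lambda\le1$. If $S\ge C\log(2n)/\phi$, then $\lambda\ge c$.
\end{lemma}
\begin{proof}[Proof of Lemma \ref{lem:ntk}]
See Appendix~\ref{app:ntk}.
\end{proof}

The following lemma controls the first-exit time of both stochastic dynamics. In it, $\omega_0$ is fixed.

\begin{lemma}[Convergence without exit]\label{lem:dyn}
Suppose that $K\succeq\kappa I$ with $\kappa>0$. Put $d_0=2|r(\omega_0)|/\sqrt\kappa$ and $\rho=C_1d_0/\sqrt\delta$, where $C_1$ is a large absolute constant. Assume that on the closed ball $\mathcal B$ of radius $3\rho$ around $\omega_0$,
\[
|\nabla f_i|^2\le M,\qquad|\nabla f_i-\nabla f_i(\omega_0)|\le\tfrac1{16}\sqrt{\kappa/n}\qquad\text{for all }i.
\]
Let $\eta\le1/(2M)$. Then each of \eqref{eq:sgd} and \eqref{eq:sde} satisfies, with probability at least $1-\delta/2$,
\[
|\omega_t-\omega_0|\le\rho\quad\text{and}\quad R(\omega_t)\le\frac{16Mn}{\kappa\delta}R(\omega_0)\,e^{-\kappa t/(8n)}\qquad\text{for all }t .
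\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:dyn}]
We may assume that $d_0>0$. Let $J=Dr$ and $J_0=J(\omega_0)$, so that $\|J-J_0\|\le\sqrt\kappa/16$ on $\mathcal B$. Let $Z$ be the zero set of $r$ in $\mathcal B$, and let $U=\dist(\cdot,Z)^2$. Write $\omega^\star$ for a point of $Z$ nearest to $\omega$. We claim that
\begin{equation}\label{eq:eb}
\sqrt{U(\omega)}\le\ell:=2|r(\omega)|/\sqrt\kappa\qquad\text{if }|\omega-\omega_0|\le\rho .
\end{equation}
Suppose first that $\ell\le2\rho$. The map $w\mapsto w-J_0^+r(w)$ is a $1/16$-contraction of the ball of radius $\ell$ about $\omega$ in $\omega+\operatorname{range}(J_0^T)$. Its fixed point lies in $Z$, which proves the claim in this case. In particular $U(\omega_0)\le d_0^2\le\rho^2$. Hence $\sqrt{U(\omega)}\le2\rho$, which covers the case $\ell>2\rho$.

We have $r(\omega)=\bar J(\omega-\omega^\star)$, where $\bar J$ is an average of $J$ over a segment in $\mathcal B$. By \eqref{eq:eb},
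\[
\nabla R\cdot(\omega-\omega^\star)\ge\frac1n\Big(|r|^2-\frac{\sqrt\kappa}8|r|\sqrt U\Big)\ge\frac32R,\qquad \gamma U\le R\le\frac M2U,\qquad\gamma:=\frac\kappa{8n}.
\]
The stochastic gradient has mean square at most $2MR$. For SGD, the inequality $U(\omega')\le|\omega'-\omega^\star|^2$ thus shows that the drift of $U$ per unit time is at most
\[
-3R+2\eta MR\le-R-\gamma U .
\]
The same bound holds for SGLD. Indeed, $U-|\cdot|^2$ is concave and $\nabla U=2(\omega-\omega^\star)$ almost everywhere. So mollifications of $U$ have Hessian at most $2I$, and we apply It\^o's formula to them and pass to the limit.

Let $\tau$ be the first time at which $|\omega_t-\omega_0|\ge\rho$. Stopped at $\tau$, the process
\[
e^{\gamma t}U(\omega_t)+\int_0^te^{\gamma v}R(\omega_v)\,dv
\]
is a nonnegative supermartingale that starts below $d_0^2$. For SGD, the integral is a left Riemann sum. With probability at least $1-\delta/4$, we therefore have $U(\omega_t)\le4d_0^2e^{-\gamma t}/\delta$ for all $t\le\tau$.

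It remains to exclude an exit. Let $P$ be the orthogonal projection onto $\ker J_0$. Since $P\nabla f_i(\omega_0)=0$, the projected stochastic gradient has mean square at most $\gamma R/16$. Apply Cauchy--Schwarz with the weight $e^{\gamma t}$, and also Doob's inequality for the martingale part of \eqref{eq:sde}. As $\eta\gamma\le1$, we get
\[
\bE\sup_{t\le\tau}|P(\omega_t-\omega_0)|^2\le C\,\bE\int_0^\tau e^{\gamma t}R(\omega_t)\,dt\le Cd_0^2 .
\]
For any $\omega$, the vector $w=\omega^\star-\omega_0$ satisfies $|J_0w|\le|r(\omega_0)|+\sqrt\kappa|w|/16$. Hence $|(I-P)w|\le d_0/2+|w|/16$, and so
\[
|\omega-\omega_0|\le3\big(d_0+\sqrt{U(\omega)}+|P(\omega-\omega_0)|\big).
\]
By Markov's inequality, with total probability at least $1-\delta/2$ the right side stays below $Cd_0/\sqrt\delta<\rho$ up to and including time $\tau$. Then $\tau=\infty$, and $R\le MU/2$ gives the stated bound.
\end{proof}

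We can now prove the main result.

\begin{theorem}[Convergence of SGLD and SGD at quadratic width]\label{th:main}
Let $N=\Lambda^2n^2/(\lambda^2\delta)$. Suppose that
\[
m\ge C\big(NL^2+N^2L+\Lambda\phi^{-2}\big),\qquad 0<\eta\le\frac1{4S}.
\]
Then, for each of SGD and SGLD, the following holds for all $t$ with probability at least $1-\delta$ over the initialization and the noise:
\[
R(\omega_t)\le\frac{Cn}{\lambda\delta}\,R(\omega_0)\exp\Big(-\frac{\lambda St}{16n}\Big),\qquad
\max_i|\nabla f_i(\omega_t)-\nabla f_i(\omega_0)|\le\frac1{16}\sqrt{\frac{\lambda S}n}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:main}]
Lemma~\ref{lem:ntk} gives $K\succeq\kappa I$ with $\kappa=\lambda S/2$. It also gives $K_{ii}\le3S/2$ and $|r(\omega_0)|^2\le Cn\Lambda$. The radius in Lemma~\ref{lem:dyn} therefore satisfies $\rho^2\le Cn\Lambda/(\lambda S\delta)$.

The width condition makes $\mu/N$ larger than any prescribed constant. So Theorem~\ref{th:hess} applies to all $n$ inputs, and its ball contains $\mathcal B$. On $\mathcal B$ we get
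\[
|\nabla f_i-\nabla f_i(\omega_0)|\le C\rho S\sqrt{\frac\Lambda\mu}\le C\sqrt{\frac N\mu}\sqrt{\frac{\lambda S}n}\le\frac1{16}\sqrt{\frac\kappa n},
\]
and hence $|\nabla f_i|^2\le2S$. Apply Lemma~\ref{lem:dyn} with $M=2S$.
\end{proof}

\begin{corollary}[Convergence without an eigenvalue assumption]\label{cor:sep}
Suppose that $L\ge C\log(2n)/\phi$ and
\[
m\ge C\big(\Lambda^2n^2L^2/\delta+\Lambda^4n^4L/\delta^2\big).
\]
With probability at least $1-\delta$, SGD with $\eta=1/(4S)$ reaches risk $\epsilon\in(0,1)$ within $Cn\log(n\Lambda/(\delta\epsilon))$ steps.
\end{corollary}
\begin{proof}[Proof of Corollary \ref{cor:sep}]
We have $\phi^{-2}\le L^2$ and $S\ge L$. Lemma~\ref{lem:ntk} gives $\lambda\ge c$ and $R(\omega_0)\le C\Lambda$. Now use Theorem~\ref{th:main}.
\end{proof}

On the edge of chaos and for $m\le L^3$, Theorem~\ref{th:hess} bounds the Hessian by $CL^2\sqrt{\Lambda/m}$. Our last result shows that this is optimal up to the factor $\sqrt\Lambda$.

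\begin{theorem}[Sharpness on the edge of chaos]\label{th:sharp}
Let $\chi=1$, $L\ge8$ and $m\ge C\Lambda^3L$, and fix a unit input. With probability at least $1-\delta$, at $\omega_0$,
\[
cL\le|\nabla f|^2\le CL,\qquad \frac{|\nabla^2f\,\nabla f|}{|\nabla f|}\ge\frac{cL^2}{\sqrt m}.
\]
If $m\le L^3$, then on the same event $\|\nabla^2f\|\le CL^2/\sqrt m$.
\end{theorem}
\begin{proof}[Proof of Theorem \ref{th:sharp}]
See Appendix~\ref{app:sharp}.
\end{proof}

\begin{remark}[The laziness criterion]
\citet{chizat} call training lazy when the initial relative change of the Jacobian is much smaller than that of the loss. For $n=1$ the noise in \eqref{eq:sde} vanishes. The ratio of the relative rates of change of $\nabla f$ and of $r$ at $t=0$ is then
\[
\frac{|r|\,|\nabla^2f\,\nabla f|}{|\nabla f|^3}\asymp|r|\,\frac L{\sqrt m}\qquad(C\Lambda^3L\le m\le L^3).
\]
For a residual of order one, the criterion thus holds when $m\gg L^2$ and fails when $m\ll L^2$. We do not claim that training fails to converge in the latter case.
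\end{remark}

\section{Conclusion}
On the edge of chaos and in the chaotic phase, a width quadratic in the depth, up to logarithms, puts an unscaled analytic network in the lazy regime. SGLD and SGD then converge exponentially. On the edge of chaos, the laziness criterion fails below that width. We have not shown that the dependence on $n$, or the exponent in the chaotic phase, is optimal. Our assumptions exclude ReLU and critical points with $q_*=0$. The main remaining question is whether training on the edge of chaos still converges for $L\ll m\ll L^2$.

\begin{thebibliography}{99}\small
\bibitem[Agarwal et al.(2021)]{agarwal} N. Agarwal, P. Awasthi and S. Kale. A deep conditioning treatment of neural networks. \emph{ALT}, 2021.
\bibitem[Allen-Zhu et al.(2019)]{allen} Z. Allen-Zhu, Y. Li and Z. Song. A convergence theory for deep learning via over-parameterization. \emph{ICML}, 2019.
\bibitem[Arora et al.(2019)]{arora} S. Arora, S. Du, W. Hu, Z. Li, R. Salakhutdinov and R. Wang. On exact computation with an infinitely wide neural net. \emph{NeurIPS}, 2019.
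\bibitem[Banerjee et al.(2023)]{banerjee} A. Banerjee, P. Cisneros-Velarde, L. Zhu and M. Belkin. Restricted strong convexity of deep learning models with smooth activations. \emph{ICLR}, 2023.
\bibitem[Bargmann(1961)]{bargmann} V. Bargmann. On a Hilbert space of analytic functions and an associated integral transform. \emph{Comm. Pure Appl. Math.} 14, 1961.
\bibitem[Bayati and Montanari(2011)]{bayati} M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. \emph{IEEE Trans. Inf. Theory} 57, 2011.
\bibitem[Catoni(2007)]{catoni} O. Catoni. \emph{PAC-Bayesian Supervised Classification}. IMS, 2007.
\bibitem[Chizat et al.(2019)]{chizat} L. Chizat, E. Oyallon and F. Bach. On lazy training in differentiable programming. \emph{NeurIPS}, 2019.
\bibitem[Du and Hu(2019)]{duhu} S. Du and W. Hu. Width provably matters in optimization for deep linear neural networks. \emph{ICML}, 2019.
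\bibitem[Du et al.(2019)]{du} S. Du, J. Lee, H. Li, L. Wang and X. Zhai. Gradient descent finds global minima of deep neural networks. \emph{ICML}, 2019.
\bibitem[Hanin and Nica(2020)]{hanin} B. Hanin and M. Nica. Finite depth and width corrections to the neural tangent kernel. \emph{ICLR}, 2020.
\bibitem[Hayou et al.(2019)]{hayou} S. Hayou, A. Doucet and J. Rousseau. On the impact of the activation function on deep neural networks training. \emph{ICML}, 2019.
\bibitem[Hu et al.(2020)]{hu} W. Hu, L. Xiao and J. Pennington. Provable benefit of orthogonal initialization in optimizing deep linear networks. \emph{ICLR}, 2020.
\bibitem[Jacot et al.(2018)]{jacot} A. Jacot, F. Gabriel and C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. \emph{NeurIPS}, 2018.
\bibitem[Li et al.(2017)]{li} Q. Li, C. Tai and W. E. Stochastic modified equations and adaptive stochastic gradient algorithms. \emph{ICML}, 2017.
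\bibitem[Liang and Tran-Bach(2022)]{liang} T. Liang and H. Tran-Bach. Mehler's formula, branching process, and compositional kernels of deep neural networks. \emph{J. Amer. Statist. Assoc.} 117, 2022.
\bibitem[Liu et al.(2020)]{liu20} C. Liu, L. Zhu and M. Belkin. On the linearity of large non-linear models: when and why the tangent kernel is constant. \emph{NeurIPS}, 2020.
\bibitem[Liu et al.(2023)]{liu23} C. Liu, D. Drusvyatskiy, M. Belkin, D. Davis and Y.-A. Ma. Aiming towards the minimizers: fast convergence of SGD for overparametrized problems. \emph{NeurIPS}, 2023.
\bibitem[Lugosi and Nualart(2024)]{lugosi} G. Lugosi and E. Nualart. Convergence of continuous-time stochastic gradient descent with applications to linear deep neural networks. Preprint, 2024.
\bibitem[Oberweis and Cayci(2025)]{oberweis} N. Oberweis and S. Cayci. Convergence of stochastic gradient Langevin dynamics in the lazy training regime. arXiv:2510.21245, 2025.
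\bibitem[Pisier(1986)]{pisier} G. Pisier. Probabilistic methods in the geometry of Banach spaces. \emph{Lecture Notes in Math.} 1206, 1986.
\bibitem[Poole et al.(2016)]{poole} B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein and S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. \emph{NeurIPS}, 2016.
\bibitem[Schoenholz et al.(2017)]{schoenholz} S. Schoenholz, J. Gilmer, S. Ganguli and J. Sohl-Dickstein. Deep information propagation. \emph{ICLR}, 2017.
\bibitem[Tsipory et al.(2026)]{tsipory} M. Tsipory, O. Gaash, I. Harel, N. Srebro and D. Soudry. Global convergence in deep networks via the second law of thermodynamics. arXiv:2610.24775, 2026.
\bibitem[Xiao et al.(2020)]{xiao} L. Xiao, J. Pennington and S. Schoenholz. Disentangling trainability and generalization in deep neural networks. \emph{ICML}, 2020.
\bibitem[Zou and Gu(2019)]{zou} D. Zou and Q. Gu. An improved analysis of training over-parameterized deep neural networks. \emph{NeurIPS}, 2019.
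\end{thebibliography}

\appendix
\section{Comparison to Prior Work}\label{app:comp}
Table~\ref{tab} lists width requirements for fully connected networks with Gaussian weights, ignoring logarithms and the dependence on the data. To our knowledge, no polynomial bound in $L$ has been published for a fixed smooth nonlinear activation with $\chi\ge1$.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
 & activation & dynamics & width\\ \hline
\citet{du} & smooth & GD & $2^{O(L)}$\\
\citet{oberweis} & smooth & SGLD, large $\alpha$ & through \citet{du}\\
\citet{banerjee} & smooth, nonexpansive layers & GD & $\operatorname{poly}(L)$\\
\citet{zou} & ReLU & GD & $L^{12}$\\
\citet{duhu} & linear & GD & $L$\\
Theorem~\ref{th:main} & analytic, $\chi\ge1$ & SGLD and SGD, $\alpha=1$ & $L^2$\\ \hline
\end{tabular}
\caption{Dependence of the required width on the depth.}\label{tab}
\end{table}

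\section{Proofs for the Kernel at Initialization}\label{app:ntk}
By the Hermite expansion, $F(t)=\sum_kp_kt^k$ with $p_k\ge0$. We have $F(1)=1$, $F'(t)=\bE\,\sigma'(G)\sigma'(G')$ and $F'(1)=\chi$. Moreover, $F''(1)>0$ and $F'''(1)<\infty$. Since $\sigma$ is not a polynomial, infinitely many $p_k$ are positive.

\begin{proof}[Proof of Lemma \ref{lem:ntk}(a)]
Let $\eps=\sqrt{\Lambda/m}$, so that $\eps\le c\min\{1/L,\phi\}$. Fix two inputs, possibly equal, and mark the second by a bar. All estimates below hold w.h.p.\ by \eqref{eq:bern} or by Gaussian tails.

\emph{Forward pass.} The numbers $Q_l=|u^l|^2$ satisfy $Q_l=V(Q_{l-1})+O(\eps)$. Stability gives $Q_l=1+O(\eps)$, and hence $|f|\le C\sqrt\Lambda$.

Let $d_l=|u^l-\bar u^l|^2/2$. Let $\Phi(Q,\bar Q,d)=\frac12\bE(\sigma(z)-\sigma(\bar z))^2$, where the centered Gaussians $z,\bar z$ have variances $Q,\bar Q$ and $\bE(z-\bar z)^2=2d$. Gaussian integration by parts shows that $\Phi$ has bounded first and second derivatives on bounded sets of covariances. By symmetry, replacing $Q$ and $\bar Q$ by their mean changes $\Phi$ by $O(\eps^2)$. Since $\Phi(Q,Q,0)=0$, replacing that mean by $1$ changes it by $O(\eps d)$. The sampling error is $O(\eps d)$ as well. Thus
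\[
d_l=1-F(1-d_{l-1})+O(\eps d_{l-1}+\eps^2).
\]
As $F(0)\ge0$ and $0\le F'(0)<1$, induction gives $d_l\le1+C\eps$. Put $t_l=\max\{0,1-d_l\}$.

For $d\in[0,1]$, the quantity $1-F(1-d)$ is at least $d-Cd^2$ and at least $(1-p_0)d$. It is therefore at least $d/(1+Cd)$. As long as $1-t_{l-1}\ge\eps$, we obtain
\begin{equation}\label{eq:rel}
1-t_l=(1+O(\eps))\,(1-F(t_{l-1})),
\end{equation}
and so $(1-t_l)^{-1}\le(1+C\eps)((1-t_{l-1})^{-1}+C)$. For distinct inputs, induction gives $1-t_l\ge c/(\phi^{-1}+L)\ge\eps$, so \eqref{eq:rel} holds for all $l$. For equal inputs it is trivial. We also have
\[
u^l\cdot\bar u^l=t_l+O(\eps),\qquad m^{-1}\sigma'(z^l)\cdot\sigma'(\bar z^l)=F'(t_{l-1})+O(\eps).
\]

\emph{One direction of the backward pass.} Let $v^l$ be a unit vector determined by the first $l$ layers, and put $v^k=(\partial u^k/\partial u^l)v^l$. As in \eqref{eq:gauss},
\[
|v^{k+1}|^2\le(\chi+C\eps)|v^k|^2+C(u^k\cdot v^k)^2,\qquad|u^{k+1}\cdot v^{k+1}|\le\theta|u^k\cdot v^k|+C\eps|v^k|.
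\]
So $M_k=\max_{l\le j\le k}\chi^{l-j}|v^j|^2$ satisfies $M_{k+1}\le(1+C\eps)M_k+C\theta^{2(k-l)}$, and hence $M_L\le C$. It follows that
\begin{equation}\label{eq:dir}
|v^l\cdot b^l|=|W^{L+1}v^L|\le C\sqrt{\Lambda\chi^{L-l}} .
\end{equation}

\emph{Backward pass.} We condition on the forward passes, as in \citet{arora}. Let $P$ project onto $\spn\{u^l,\bar u^l\}$. Set $\hat W=W^{l+1}(I-P)+W'P$, with $W'$ an independent copy of $W^{l+1}$. Given all preactivations and the higher layers, $\hat W$ is standard Gaussian. Moreover,
\[
b^l=\hat W^T\psi^{l+1}+Pb^l-P\hat W^T\psi^{l+1},
\]
and likewise for $\bar b^l$. Suppose that $|\psi^{l+1}|^2$ and $|\bar\psi^{l+1}|^2$ are at most $2\chi^{L-l}$. By \eqref{eq:dir}, the last two terms have norm $O(\sqrt{\Lambda\chi^{L-l}})$. Then \eqref{eq:back} gives
\[
\psi^l\cdot\bar\psi^l=F'(t_{l-1})\,\psi^{l+1}\cdot\bar\psi^{l+1}+O(\eps\chi^{L-l}).
\]
Since $\eps L\le c$, the case of equal inputs propagates the assumed norm bound downward. Unrolling, the kernel entry equals $H(t_0,\dots,t_L)+O(\eps LS)$, where
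\[
H(t_0,\dots,t_L)=\sum_{l=0}^Lt_l\prod_{k=l}^{L-1}F'(t_k).
\]

\emph{Comparison with the limit.} Let $H_j(t)=H(t_0,\dots,t_{j-1},t,F(t),\dots,F_{L-j}(t))$. This is a power series with nonnegative coefficients, and $H_j(1)\le S$. Convexity gives $(1-t)H_j'(t)\le S$ on $[0,1)$. By \eqref{eq:rel},
\[
|H_j(t_j)-H_{j-1}(t_{j-1})|=|H_j(t_j)-H_j(F(t_{j-1}))|\le C\eps S .
\]
Sum over $j$, and note that $H_0(t_0)$ is the corresponding entry of $K^\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ntk}(b)]
Let $(Z_j)$ be the Galton--Watson process with offspring law $(p_k)$ and $Z_0=1$. Put $T=Z_0+\dots+Z_L$, so that $\bE T=S$. Since $\bE[Z_{L-l}\,t^{Z_L}]=F_l(t)F_{L-l}'(F_l(t))$, the chain rule gives
\[
K^\infty_{ij}=\bE\big[T\,(x_i\cdot x_j)^{Z_L}\big].
\]
In particular $K^\infty_{ii}=S$, and so $\lambda\le1$. Each matrix $((x_i\cdot x_j)^k)_{ij}$ is positive semidefinite. For $k\ge k_0:=\log(2n)/\phi$, it is at least $I/2$ by Gershgorin's theorem. Hence
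\[
\lambda\ge\bE[T\mathbf 1_{\{Z_L\ge k_0\}}]/(2S)>0 .
\]
Differentiating $F_{j+1}=F\circ F_j$ at $1$ two and three times gives $\bE Z_j^2\ge c\chi^jS_j$ and $\bE Z_j^3\le C\chi^jS_j^2$. Both for $\chi=1$ and for $\chi>1$, it follows that
\[
\bE[TZ_L]=\sum_j\chi^{L-j}\bE Z_j^2\ge cS^2,\qquad\bE[TZ_L^2]\le\sum_j\|Z_j\|_3\|Z_L\|_3^2\le CS^3 .
\]
The Paley--Zygmund inequality for the probability measure $T\,d\bP/S$ now gives $\lambda\ge c$ whenever $k_0\le cS$.
\end{proof}

\section{Proof of Sharpness on the Edge of Chaos}\label{app:sharp}
\begin{proof}[Proof of Theorem \ref{th:sharp}]
The hypothesis gives $q\ge C\Lambda$. Lemma~\ref{lem:jet}, with $\tilde\omega=\omega_0$ and $s^2=c/(LS)$, gives both upper bounds. It also gives $\|Du^l\|\le C\sqrt{L/q}$. We turn to the lower bounds.

A dot over a quantity denotes its derivative in the direction $\nabla f(\omega_0)$. Thus $|\dot u^l|\le CL/\sqrt q$. In formulas for layer $l$, the functions $\sigma,\sigma',\sigma''$ are evaluated at $z^l$. By \eqref{eq:back},
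\begin{align*}
\dot z^l&=W^l\dot u^{l-1}+|u^{l-1}|^2\psi^l,& \sqrt m\,\dot u^l&=(\sigma'\dot z^l,0),\\
\dot b^l&=(W^{l+1})^T\dot\psi^{l+1}+|\psi^{l+1}|^2u^l,& \sqrt m\,\dot\psi^l&=\sigma'\dot b^l+\sigma''\dot z^lb^l .
\end{align*}
Put $a_l=\dist(\dot u^l,\R u^l)$ and $e_l=\dist(\dot\psi^l,\R\psi^l)$.

\emph{Step 1: conditioning.} Reveal $z$, $b$, $\dot z$ and $\dot b$ in four alternating passes. We use Bolthausen's conditioning method \citep[see][]{bayati}. After a Gaussian matrix and its transpose have been applied to adaptively chosen vectors, its compression to the orthogonal complements of those vectors is still standard Gaussian. This yields independent standard Gaussian vectors $G^l_1,\dots,G^l_4$, each independent of everything revealed before it, such that
\begin{equation}\label{eq:pass}
\begin{aligned}
z^l&=|u^{l-1}|G_1^l,& \dot z^l&=a_{l-1}G_3^l+\pi_l\psi^l+\frac{u^{l-1}\cdot\dot u^{l-1}}{|u^{l-1}|^2}z^l,\\
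b^l&=|\psi^{l+1}|G_2^l+\kappa_lu^l,& \dot b^l&\in e_{l+1}G_4^l+\spn\{b^l,u^l,\dot u^l\},
\end{aligned}
\end{equation}
for some scalars $\kappa_l$ and $\pi_l$. Let $\eps=\sqrt{\Lambda/m}$. Three facts hold w.h.p.

(i) Let $Y_i^l=|\sigma'G_i^l|^2/m$ for $i=2,3,4$. Every product of the numbers $Y^l_i+O(\eps^2)$ over an interval of layers lies in $[1/2,2]$. Indeed, $Q_l=|u^l|^2=1+O(\eps)$. Up to deviations covered by \eqref{eq:bern} and errors $O(\eps^2)$, we have
\[
Q_l-1=V'(1)(Q_{l-1}-1),\qquad Y^l_i-1=\chi'(1)(Q_{l-1}-1).
\]
Summing the first relation shows that interval sums of $Q_l-1$ are $O(\eps\sqrt L)$. The same then holds for $\log(Y^l_i+O(\eps^2))$, and $\eps\sqrt L$ is small.

(ii) Let $\mathcal H$ be the span of the functions $\sigma'(z)^kh_1$ and $\sigma''(z)\sigma'(z)^kh_1h_2$ of $(z,G_2,G_3)$, where $0\le k\le3$ and $h_1,h_2\in\{z,\sigma(z),G_2,G_3\}$. In each layer, the empirical mean square of every element of $\mathcal H$ is at least half its mean square under the standard Gaussian law. To see this, fix a basis of $\mathcal H$ and truncate the Gaussians at $C\sqrt\Lambda$. Bernstein's inequality shows that the two Gram matrices differ by $O(\eps+\Lambda^3/m)$.

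(iii) Suppose that a vector $h$ and a subspace $E$ of dimension at most $3$ are known before $G^l_i$ is revealed. Then, for all scalars $a$ and $\pi$,
\[
m^{-1}\dist(a\sigma'G^l_i+\pi h,E)^2\ge a^2(Y^l_i-C\eps^2)+\frac{\pi^2}{2m}\dist(h,E)^2 .
\]
This holds because the component of $\sigma'G^l_i$ in $E+\R h$ has squared norm at most $C\Lambda$.

\emph{Step 2: the gradient.} Let $\vartheta_l=\psi^l\cdot z^l$, so that $\vartheta_{L+1}=f=O(\sqrt\Lambda)$. Since $b^l\cdot u^l=\vartheta_{l+1}$, we have $\kappa_l=\vartheta_{l+1}/Q_l+O(\sqrt\Lambda|\psi^{l+1}|)$. The average of $z\sigma\sigma'$ over the layer is $V'(1)+O(\eps)$. Hence, for some $\theta<1$,
\[
|\vartheta_l|\le\theta|\vartheta_{l+1}|+C\sqrt\Lambda\,|\psi^{l+1}| .
\]
Suppose that $|\psi^k|^2\in[1/2,2]$ for all $k>l$. Then $|\vartheta_l|$ and $|\kappa_l|$ are at most $C\sqrt\Lambda$. Expanding the square gives
\[
|\psi^l|^2=|\psi^{l+1}|^2(Y_2^l+O(\eps^2)).
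\]
By (i) and downward induction, $|\psi^l|^2\in[1/2,2]$ for all $l$. In particular, $|\nabla f|^2\ge cL$.

\emph{Step 3: the motion of the features.} We have $\psi^l\cdot\dot z^l=\sum_{k\le l}|u^{k-1}|^2|\psi^k|^2\ge l/4$. Take the inner product of $\dot z^l$ in \eqref{eq:pass} with $\psi^l$. This gives
\[
\pi_l|\psi^l|^2\ge l/4-C\sqrt\Lambda\,|\dot u^{l-1}|\ge l/4-CL\sqrt{\Lambda/q}.
\]
So $\pi_l\ge cL$ for $l\ge L/4$.

Apply (iii) with $E=\spn\{\sigma,\sigma'z^l\}$ and $h=\sigma'\psi^l$. Every element of $\sqrt m\,h+E$ comes from a function in $\mathcal H$ that equals $|\psi^{l+1}|\sigma'(z)^2G_2$ plus a function of $z$. By (ii), $\dist(h,E)\ge c$. Therefore
\[
a_l^2\ge(Y^l_3-C\eps^2)\,a_{l-1}^2+c\pi_l^2/m .
\]
By (i), $a_l^2\ge cL^3/m$ for $L/2\le l\le L$.

\emph{Step 4: the motion of the gradient.} Apply (iii) with $h=\sigma''\dot z^lb^l$ and $E=\spn\{\sigma'b^l,\sigma'u^l,\sigma'\dot u^l\}$, which contains $\psi^l$. By \eqref{eq:pass}, every element of $h+E$ comes from a function in $\mathcal H$. The only term of that function containing $G_2G_3$ is
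\[
a_{l-1}|\psi^{l+1}|\,\sigma''(z)G_2G_3 .
\]
This term is orthogonal to all the others, and $\bE\,\sigma''(G)^2>0$. So (ii) gives $\dist(h,E)^2\ge cma_{l-1}^2$, and hence
\[
e_l^2\ge(Y^l_4-C\eps^2)\,e_{l+1}^2+ca_{l-1}^2 .
\]
By (i) and Step 3, $e_l^2\ge cL^4/m$ for $l\le L/2$.

Finally, the block of $\nabla^2f\,\nabla f$ that belongs to $W^l$ is $\dot\psi^l(u^{l-1})^T+\psi^l(\dot u^{l-1})^T$. Its Frobenius norm is at least $e_l|u^{l-1}|$. Summing the squares over $l\le L/2$ gives $|\nabla^2f\,\nabla f|^2\ge cL^5/m$. Together with $|\nabla f|^2\le CL$, this proves the theorem.
\end{proof}

\end{document}
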